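# Dynamic networks: Minimal cost flows and the Rauzy gasket

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study minimal cost flows in continuous time through a finite network with constant real capacities, costs and transit times. We give a network with six nodes and ten arcs, with data depending affinely on a point $\lambda$ of a triangle, whose minimal cost equals a certain quadratic polynomial exactly when $\lambda$ lies in the Rauzy gasket. Consequently no algorithm in the real number model computes the minimal cost in finitely many steps, even on this one graph. For $\lambda$ in the gasket, outside countably many segments, every minimal cost flow switches on a Cantor set of times. In a second family, with costs tied to the transit times, no minimal cost flow has bounded variation for a set of parameters of positive measure. On the other hand, a feasible problem with free storage and arbitrary real transit times has a piecewise constant optimum for all commensurable costs, and for an open dense set of costs.

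Keywords: Minimal cost flow problem, flows over time, infinite networks, Rauzy gasket.

## 1 The main results

In the dynamic networks of Ford and Fulkerson [9] a commodity needs time to travel. Let $(V,E)$ be a finite directed graph, parallel arcs being allowed. An arc $e$ has a finite capacity $u_e$, a transit time $\tau_e\ge0$, a cost $\gamma_e$ per unit, and a bounded interval $J_e$ of departure times, its *window*. A node $v$ has a consumption rate $\mu_v$, a step function of bounded support whose negative values stand for production. Step functions always have finitely many jumps.

A *flow* $\nu$ consists of measurable functions $\nu_e:\mathbb R\to[0,u_e]$ vanishing outside $J_e$. Statements about flows are meant almost everywhere. The *stock* at $v$ is

$$y_v(t)=\int_{-\infty}^t\Big(\sum_{e\text{ into }v}\nu_e(\theta-\tau_e)-\sum_{e\text{ out of }v}\nu_e(\theta)-\mu_v(\theta)\Big)d\theta .$$

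The flow is *admissible* if all stocks are nonnegative and vanish for large $t$. Its cost is $\Gamma(\nu)=\sum_e\gamma_e\int\nu_e$, so storage is free and unlimited. If an admissible flow exists, weak compactness gives one of minimal cost.

The *classical problem* is to send an amount $d$ from a source $s$ to a sink $z$ during $[0,T]$. Here $J_e=[0,T-\tau_e]$, $\mu_s=-d\,1_{[-1,0]}$, $\mu_z=d\,1_{[T,T+1]}$, and all other $\mu_v$ vanish.

If each pair $(v,t)$ is regarded as a node, the network becomes infinite. With this application in mind, Fuchssteiner and Morisse [10] extended the duality between flows and prices to measurable networks (see also Lovász [19]). In our setting a *price system* is a family $f=(f_v)$ of bounded nonincreasing functions on $\mathbb R$. Prices cannot rise because waiting is free. For an arc $e$ from $v$ to $w$, the profit per unit is $r_e(t)=f_w(t+\tau_e)-f_v(t)-\gamma_e$. The dual objective is

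$$D(f)=\sum_v\int f_v\mu_v\,dt-\sum_eu_e\int_{J_e}\max(0,r_e)\,dt .\tag{1.1}$$

In the well understood cases the infinite network can be dispensed with. For rational transit times and horizon, the classical problem reduces to a finite linear program and has an optimum consisting of step functions [8], [9]. For time-varying data, step optima are known when the transit times vanish [1], and the structure and duality theory has been extended to rational transit times [21], [15]. Without costs, maximal flows and transshipments are piecewise constant and are found by finite algorithms for all real transit times [12], [22]. With costs the problem is NP-hard [14], though it has an approximation scheme [7]. Its complexity on a fixed graph is studied in [13].

We ask whether the classical problem with real data is still a finite problem. Does it have an optimum with finitely many switches, and can its value be found in finitely many steps? Both answers are negative.

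Let $\Delta$ be the triangle of all $\lambda=(\lambda_1,\lambda_2,\lambda_3)\ge0$ with sum $1$. The *toll network* $N(\lambda)$ has nodes $s,p_1,p_2,p_3,q,z$ and the following ten arcs, all of capacity $1$. We take $T=d=1$.

| arc | transit time | cost |
|---|---|---|
| $s\to p_i$ | $0$ | $0$ |
| $p_i\to q$ (toll arc) | $0$ | $1-\lambda_i$ |
| $p_i\to q$ (free arc) | $1-\lambda_i$ | $0$ |
| $q\to z$ | $0$ | $0$ |

Thus on route $i$ one pays $1-\lambda_i$, either in money or in time.

If one coordinate of a nonnegative triple is at least the sum of the other two, a *Rauzy step* subtracts that sum from it. The *Rauzy gasket* $\mathcal R$ is the set of $\lambda\in\Delta$ for which such steps can be repeated forever [18], [5], [2]. Its Hausdorff dimension satisfies

$$1.19<\dim\mathcal R<2\tag{1.2}$$

by [11] and [3]. Let $\mathcal R_\infty$ be the part of $\mathcal R$ where no coordinate ever becomes zero. The rest of $\mathcal R$ is a countable union of segments.

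We call $t$ a *switching time* of an arc if every neighbourhood of $t$ contains an interval on which the arc is unused and one on which it is used at full capacity. A *real algorithm* is a program in the sense of [4]. It may use finitely many real constants, the four arithmetic operations and comparisons, and we allow integer parts as well.

**Gasket theorem:** *Put $Q(\lambda)=\lambda_1\lambda_2+\lambda_2\lambda_3+\lambda_3\lambda_1$.*

i) *The minimal cost in $N(\lambda)$ is at least $Q(\lambda)$, with equality if and only if $\lambda\in\mathcal R$.*

ii) *If $\lambda\in\mathcal R_\infty$, then in every minimal cost flow the switching times of each toll arc contain a Cantor set.*

iii) *Let $\rho>0$ satisfy $\rho+\rho^2+\rho^3=1$. Then $\lambda=(\rho,\rho^2,\rho^3)$ lies in $\mathcal R_\infty$, and its minimal cost flow is unique and takes only the values $0$ and $1$.*

iv) *No real algorithm halts for every $\lambda\in\Delta$ and decides whether the minimal cost is at most $Q(\lambda)$. In particular, none computes the minimal cost.*

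The gasket is a null set, but the absence of finite optima is not confined to null sets of transit times. For $\alpha,\beta\in(0,1)$ and an integer $M\ge2$, let $N_M(\alpha,\beta)$ be the classical problem with $T=2$, $d=M$ and the following eight arcs.

| arc | capacity | transit time | cost |
|---|---|---|---|
| $s\to p$ | $M$ | $0$ | $0$ |
| $p\to q$ (five arcs) | $M$ | $\tau=1,\ \alpha,\ 1+\alpha,\ \beta,\ 1+\beta$ | $2-\tau$ |
| $q\to z$ | $M-1$ | $0$ | $0$ |
| $q\to z$ | $2$ | $1/2$ | $0$ |

**Variation theorem:** *There is an absolute constant $C$ such that, for all $(\alpha,\beta)$ outside a set of area at most $C/M$, the problem $N_M(\alpha,\beta)$ is feasible and none of its minimal cost flows has bounded variation.*

These examples have irrational costs as well as irrational transit times. The last result shows that this is necessary.

**Step flow theorem:** *Consider a dynamic network as defined above, with arbitrary real transit times, which has an admissible flow. A minimal cost flow consisting of step functions exists whenever the costs are rational multiples of one real number. It also exists for all $\gamma$ in an open dense subset of $\mathbb R^E$.*

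We do not know whether this open set can be taken of full measure. Also, part iv) of the gasket theorem concerns exact real arithmetic. It leaves open whether a Turing machine can decide the problem for algebraic data.

## 2 Principal tools

In this section an admissible flow is assumed to exist. We use (1.1) for all bounded measurable $f$, and write $D_0$ for $D$ when all costs are zero. Sections 3 and 4 need only part i) of the following form of duality.

**Lemma 1** i) *For every admissible $\nu$ and every price system $f$ we have $\Gamma(\nu)\ge D(f)$. Equality holds if and only if*

$$\nu_e=u_e\text{ on }J_e\cap\{r_e>0\},\qquad \nu_e=0\text{ on }\{r_e<0\},\qquad y_v=0\text{ on the support of }df_v .\tag{2.1}$$

ii) *For every bounded measurable $\chi=(\chi_v)$,*

$$\min_{\nu\text{ admissible}}\Big(\Gamma(\nu)-\sum_v\int\chi_vy_v'\,dt\Big)=\sup_{f\text{ price system}}D(\chi+f).$$

**Proof:** For any flow $\nu$ and any bounded measurable $f$, the definition of the stock gives

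$$\Lambda(\nu,f):=\Gamma(\nu)-\sum_v\int f_vy_v'\,dt=\sum_v\int f_v\mu_v\,dt-\sum_e\int\nu_er_e\,dt .$$

For admissible $\nu$ and a price system $f$, integration by parts turns this into

$$\Gamma(\nu)-D(f)=\sum_e\int_{J_e}\big(u_e\max(0,r_e)-\nu_er_e\big)dt+\sum_v\int y_v\,d(-f_v).$$

All terms are nonnegative, which proves i).

The minimum of $\Lambda(\nu,\chi+f)$ over all flows is $D(\chi+f)$. Its supremum over price systems $f$ is $\Lambda(\nu,\chi)$ if $\nu$ is admissible. Otherwise the supremum is $+\infty$, as constants and positive multiples of $1_{(-\infty,t)}$ show. The flows form a weakly compact convex set, and $\Lambda$ is affine in each variable and weakly continuous in $\nu$. By the minimax theorem [6], minimum and supremum may be exchanged. ■

Thus if one admissible flow satisfies (2.1), the minimal cost flows are exactly the admissible flows which satisfy it. We then call $f$ *optimal*.

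**Lemma 2** *There is a number $K$, independent of $\gamma$, such that some optimal price system takes its values in $[0,K\max_e|\gamma_e|]$. If the costs are integers, some optimal price system is integer valued.*

**Proof:** By scaling we may assume $|\gamma_e|\le1$ and seek values in $[0,K]$. Put $n=|V|$. Choose $\varepsilon>0$ smaller than the modulus of every nonzero signed sum of at most $n$ transit times. Choose $\Theta$ so that $(-\Theta,\Theta)$ contains all $J_e$, all $J_e+\tau_e$ and the supports of all $\mu_v$. Only prices on this interval matter.

At each node $v$ divide $(-\Theta,\Theta)$ into finitely many intervals of length less than $\varepsilon$, called *cells*. Do this so that $\mu_v$ is constant on cells, and so that $J_e$ for outgoing arcs and $J_e+\tau_e$ for incoming arcs are unions of cells. We disregard endpoints of cells. Let $N$ be the total number of cells, and put $K=2N(2n+3)$.

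For bounded measurable $g$, let $g^*$ be its decreasing rearrangement within each cell. We claim that, for any costs,

$$D(g^*)\ge D(g)\quad\text{whenever }g^*\text{ is a price system.}\tag{2.2}$$

The first sum in (1.1) is unchanged by rearrangement. For an arc $e$ from $v$ to $w$, the integral of $\max(0,r_e)$ over $J_e$ is at least

$$\int_{\mathbb R}\max\Big(0,\ \big|\{t\in J_e:g_w(t+\tau_e)>h+\gamma_e\}\big|-\big|\{t\in J_e:g_v(t)>h\}\big|\Big)dh ,$$

with equality when $g_v$ and $g_w$ are nonincreasing. This expression is also unchanged, so (2.2) follows.

Let $f$ be a price system. Since $\sum_v\int\mu_v=0$, we may add a constant so that its infimum over all cells is $0$. Let $H$ be its supremum, and suppose $H>K$. We shall find a price system with values in $[0,H-1]$ which is at least as good.

Some interval $(a,b+1)\subset[0,H]$ with $b=a+2n+2$ contains none of the $2N$ infima and suprema of $f$ on cells. Call a cell *high* if $f\ge b+1$ on it, *low* if $f\le a$ on it, and *crossing* otherwise. At each node the high cells come first, then at most one crossing cell, then the low cells.

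Call $(v,t)$ and $(w,t+\tau_e)$ neighbours of each other if $e$ runs from $v$ to $w$ and $t\in J_e$. Let $A$ be the set of last points of chains $\omega_0,\dots,\omega_k$ of successive neighbours with

$$f(\omega_0)\ge b,\qquad f(\omega_j)>f(\omega_{j-1})-2 .$$

A shortest chain to a given point has $k\le n$. Otherwise $\omega_1,\dots,\omega_{n+1}$ would be distinct points with $a<f<b$, and two of them would lie in the same crossing cell. Their times would differ by a signed sum of at most $n$ transit times, contrary to the choice of $\varepsilon$. Hence $A$ is measurable and

$$\{f\ge b\}\subset A\subset\{f\ge a+2\}.$$

It follows that $g=f-1_A$ has values in $[0,H-1]$, and that both $g^*$ and $(1_A)^*$ are price systems.

When an arc enters $A$, the value of $f$ rises along it by at least $2$, so $r_e\ge1$. When an arc leaves $A$, we have $r_e\le-1$. Therefore $D(g)=D(f)-D_0(1_A)$. By (2.2) and Lemma 1, $D_0(1_A)\le D_0((1_A)^*)\le0$. Hence $D(g^*)\ge D(g)\ge D(f)$, as required.

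Repeating this step, we obtain a maximizing sequence with values in $[0,K]$. By Helly's selection theorem a subsequence converges pointwise. The limit is optimal by dominated convergence and Lemma 1 with $\chi=0$.

Finally, let the costs be integers and let $f$ be optimal. For $\theta\in[0,1)$ put $f^\theta=\lfloor f+\theta\rfloor$. The mean of $f^\theta$ over $\theta$ is $f$, and the profit under $f^\theta$ has the sign of $r_e$ or is zero. So the mean of $D(f^\theta)$ is $D(f)$, and some $f^\theta$ is optimal. ■

## 3 Determination of the flows in the toll network

On $[0,1]$ take the prices

$$f_s=0,\qquad f_{p_i}(t)=\lambda_i-t,\qquad f_q(t)=1-t,\qquad f_z=1,$$

and extend them continuously by constants. The profit is $\lambda_i-t$ on $s\to p_i$, zero on the six arcs into $q$, and $t$ on $q\to z$. Thus

$$D(f)=1-\tfrac12\sum_i\lambda_i^2-\tfrac12=Q(\lambda),$$

which is the asserted lower bound. By (2.1) it is attained exactly when $s\to p_i$ carries $1_{[0,\lambda_i]}$, the arc $q\to z$ carries $1_{[0,1]}$, and nothing is stored at $p_i$ or $q$.

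Write $x_i$ and $\bar x_i$ for the flows on the $i$-th toll arc and free arc. These conditions become

$$x_i,\bar x_i\ge0,\qquad x_i+\bar x_i=1_{[0,\lambda_i]},\qquad \sum_{i=1}^3\big(x_i(t)+\bar x_i(t-L+\lambda_i)\big)=1_{[0,L]}(t),\tag{3.1}$$

where $L=\lambda_1+\lambda_2+\lambda_3$. From now on we allow any $L>0$. A *partial solution* satisfies (3.1) with both equalities replaced by $\le$. Its *defect* is $L-\sum_i\int(x_i+\bar x_i)$. The solutions are the partial solutions of defect zero.

The three translations $[0,\lambda_i]\to[L-\lambda_i,L]$ form the system of isometries studied by Dynnikov [5] and in [3]. The next lemma shows that the Rauzy induction used there also acts on flows.

**Lemma 3** *Let $\lambda=(a,b,c)$ with $a\ge\max(b,c)$. Put $m=b+c$ and $\lambda'=(a-m,b,c)$.*

i) *If (3.1) has a solution for $\lambda$, then $a\ge m$, and restricting $x_1,\bar x_1$ to $[0,a-m]$ gives a solution for $\lambda'$. Moreover,*

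$$x_1=1-x_2-x_3\ \text{ on }(0,m),\qquad x_1(t+m)=x_1(t)\ \text{ for }0<t<a-m,\tag{3.2}$$

$$x_1=1\ \text{ on }(\max(b,c),\,m),\qquad x_1=0\ \text{ on }(a-m,\,a-\max(b,c)).\tag{3.3}$$

ii) *If $a\ge m$, every partial solution for $\lambda'$ yields one for $\lambda$ with the same defect.*

**Proof:** i) The sum in (3.1) vanishes outside $[0,a]\cup[m,L]$, so $a\ge m$. Put

$$G(t)=\bar x_2(t-a+b)+\bar x_3(t-a+c).$$

This function vanishes outside $[a-\max(b,c),a]$. After elimination of $\bar x_1$, the last equation of (3.1) reads

$$x_1(t)-x_1(t-m)+x_2(t)+x_3(t)+G(t-m)=1_{[0,m]}(t).\tag{3.4}$$

Taking $0<t<m$ and $m<t<a$ gives (3.2). Taking $t>a$ gives $x_1=G$ on $(a-m,\infty)$. These facts imply (3.3), and they show that $x_1'=x_1-G$ is the restriction of $x_1$ to $[0,a-m]$. Substitution in (3.4) gives

$$x_1'(t)-x_1'(t-m)+x_2(t)+x_3(t)+G(t)=1_{[0,m]}(t),$$

which is the last equation of (3.1) for $\lambda'$.

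ii) Take a partial solution for $\lambda'$ with first pair $x_1',\bar x_1'$, and define $G$ as before. Now $G$ is part of the sum in (3.1), so $0\le G\le1_{[a-m,a]}$. Keep the second and third pairs, and put

$$x_1=x_1'+G,\qquad \bar x_1=\bar x_1'+1_{[a-m,a]}-G .$$

Then $x_1+\bar x_1$ has increased by $1_{[a-m,a]}$, and the sum in (3.1) has increased by $1_{[a,L]}$. This is a partial solution for $\lambda$ with the same defect. ■

**Proof of the gasket theorem:** Let $\lambda^{(n)}$ be the triple after $n$ Rauzy steps. We first observe that for $\lambda\in\mathcal R_\infty$ every coordinate is reduced infinitely often and $\lambda^{(n)}\to0$. The subtracted amounts are summable, so they tend to zero, and each is the sum of the two coordinates left unchanged in that step. Hence no positive coordinate can remain unchanged forever. Each coordinate is therefore also left unchanged infinitely often, and so tends to zero.

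i) The minimal cost is attained, so it equals $Q(\lambda)$ if and only if (3.1) is solvable. In that case Lemma 3 i) can be applied indefinitely, and $\lambda\in\mathcal R$.

Conversely, let $\lambda\in\mathcal R$. If some $\lambda^{(n)}$ has a zero coordinate, say $\lambda^{(n)}=(a,b,0)$, then $x_1=1_{[0,a]}$ and $\bar x_2=1_{[0,b]}$, with all other functions zero, solve (3.1) for it. Lemma 3 ii) gives a solution for $\lambda$.

Otherwise $\lambda\in\mathcal R_\infty$. The zero functions form a partial solution for $\lambda^{(n)}$ whose defect tends to zero. Lemma 3 ii) gives partial solutions for $\lambda$ with the same defects. A weak limit point of these in $L^2$ solves (3.1).

ii) Fix a minimal cost flow and an index $i$. By Lemma 3, the restrictions of the flow solve (3.1) for every $\lambda^{(n)}$. Apply (3.3) at the steps which reduce coordinate $i$. It shows that every interval $(0,\delta)$ contains an interval with $x_i=0$ and one with $x_i=1$.

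At the $k$-th of these steps, let $m_k$ be the amount subtracted and $a_k>0$ the amount left. By (3.2), $x_i(t+m_k)=x_i(t)$ for $0<t<a_k$. Since $m_k\to0$, we may pass to a subsequence with

$$\sum_{j>k}m_j<\min(m_k,a_k)\quad\text{for all }k .$$

If $\sigma$ is a finite sum of distinct $m_k$, removing its terms in decreasing order gives $x_i(\sigma+t)=x_i(t)$ for small $t>0$. So $\sigma$ is a switching time. The switching times form a closed set, which therefore contains the Cantor set of all subsums of $\sum m_k$.

iii) Since $\rho^n-\rho^{n+1}-\rho^{n+2}=\rho^{n+3}$, the successive triples are permutations of $(\rho^n,\rho^{n+1},\rho^{n+2})$. Thus $\lambda\in\mathcal R_\infty$.

Take two solutions of (3.1). For $n\ge1$, let $\varphi_n$ be the difference of their functions $x_i$ with $i\equiv n\pmod 3$, restricted to $[0,\rho^n]$. By (3.2),

$$\varphi_n=-\varphi_{n+1}-\varphi_{n+2}+\varphi_{n+3}(\,\cdot-\rho^{n+1}-\rho^{n+2}).$$

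Use the same identity, with $n+1$ in place of $n$, to eliminate $\varphi_{n+1}+\varphi_{n+2}$. This gives

$$\|\varphi_n\|_1\le2\|\varphi_{n+3}\|_1+\|\varphi_{n+4}\|_1 .$$

The number $S=\sup_n\rho^{-n}\|\varphi_n\|_1$ is at most $1$ and satisfies $S\le(2\rho^3+\rho^4)S$. As $\rho<0.6$, we get $S=0$, which proves uniqueness.

The restrictions of the solution itself satisfy the same identities modulo integers. Repeating the argument with $\int\operatorname{dist}(\varphi_n,\mathbb Z)\,dt$ in place of $\|\varphi_n\|_1$ shows that the solution is integer valued.

iv) We use the dimension argument of [4]. Record the outcomes of all comparisons and the values of all integer parts in a terminating computation. There are countably many such records, and the inputs which produce a given record form a semialgebraic set. By i), an algorithm as in the statement would exhibit $\mathcal R$ as a countable union of semialgebraic sets. Such a union has integer Hausdorff dimension, contrary to (1.2). ■

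## 4 Flows of unbounded variation

**Proof of the variation theorem:** On $[0,2]$ take the prices

$$f_s=0,\qquad f_p(t)=1-t,\qquad f_q(t)=3-t,\qquad f_z=2,$$

again extended by constants. The profit is $1-t$ on $s\to p$, zero on the five middle arcs, and $t-1$ on the two arcs into $z$. Write $\nu_\tau$ for the flow on the middle arc of transit time $\tau$. Conditions (2.1) determine the flows on the other three arcs and require

$$\sum_\tau\nu_\tau(t)=M\,1_{[0,1]}(t),\qquad \sum_\tau\nu_\tau(t-\tau)=(M-1)\,1_{[1,2]}(t)+2\cdot1_{[1,3/2]}(t).\tag{4.1}$$

If (4.1) has a nonnegative solution, then the problem is feasible and, by Lemma 1, every minimal cost flow satisfies (4.1).

Let $G=\mathbb Z+\alpha\mathbb Z+\beta\mathbb Z$. For almost all $(\alpha,\beta)$ we have $1/2\notin G$. For a function $g$ of bounded variation, let $j(g)$ be the sum of its jumps at the points of $1/2+G$. The series converges absolutely, and $j$ is linear and invariant under translations from $G$. If all $\nu_\tau$ had bounded variation, the two equations (4.1) would give $\sum_\tau j(\nu_\tau)=0$ and $\sum_\tau j(\nu_\tau)=-2$. So no solution has bounded variation.

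It remains to solve (4.1) outside a set of area $C/M$. We use two devices from circle squaring: Laczkovich's discrepancy estimate for random translations [17] and the dyadic averaging of Marks and Unger [20].

On $\mathbb R/\mathbb Z$ let $\varphi=1_{[0,1/2)}-1_{[1/2,1)}$, and put $Ag(t)=g(t-\alpha)$ and $Bg(t)=g(t-\beta)$. Suppose that

$$\varphi=(A-1)g_1+(B-1)g_2,\qquad |g_1|,|g_2|\le M/4 .\tag{4.2}$$

At time $t\in[0,1)$ send the rate $M/4+g_1(t)$ along the arc of transit time $1+\alpha$ if $t+\alpha<1$, and along the arc of transit time $\alpha$ otherwise. Do the same with $g_2$ and $\beta$. Send the remainder $M/2-g_1(t)-g_2(t)\ge0$ along the arc of transit time $1$. Everything arrives during $[1,2)$, at the rate $M+\varphi$. This solves (4.1).

To obtain (4.2), put $P_N=N^{-2}\sum_{0\le k,l<N}A^kB^l$. Then

$$P_N-P_{2N}=\Big(\frac{1-A^N}2+\frac{1+A^N}2\cdot\frac{1-B^N}2\Big)P_N .$$

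Since $1-A^N=(1-A)\sum_{k<N}A^k$, and likewise for $B$, we can write

$$P_N\varphi-P_{2N}\varphi=(A-1)g_{1,N}+(B-1)g_{2,N},\qquad\|g_{i,N}\|_\infty\le\tfrac N2\|P_N\varphi\|_\infty .$$

Summing over $N=1,2,4,\dots$ gives (4.2), provided that

$$W(\alpha,\beta):=\sum_{N=1,2,4,\dots}N\|P_N\varphi\|_\infty\le M/2 .$$

The Erdős–Turán inequality [16] states that, for $\xi_1,\dots,\xi_n\in\mathbb R/\mathbb Z$ and any integer $H\ge1$, the proportion of these points in an interval differs from its length by at most

$$C_1\Big(\frac1H+\sum_{h=1}^H\frac1h\Big|\frac1n\sum_ke^{2\pi ih\xi_k}\Big|\Big),$$

with an absolute constant $C_1$. Apply it to the points $k\alpha+l\beta$ with $H=N^2$. Writing $\sigma_N(x)=N^{-1}\sum_{k<N}e^{2\pi ikx}$, we obtain

$$\|P_N\varphi\|_\infty\le2C_1\Big(N^{-2}+\sum_{h=1}^{N^2}\frac{|\sigma_N(h\alpha)|\,|\sigma_N(h\beta)|}{h}\Big).$$

We have $\int_0^1|\sigma_N|=O(N^{-1}\log 2N)$. Hence the right side has integral $O(N^{-2}\log^32N)$ over the unit square, and $W$ is integrable. By Markov's inequality, the set where $W>M/2$ has area at most $C/M$. ■

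## 5 Construction of step flows

We first treat feasibility alone. For constant data the following lemma is known from the theory of transshipments over time [12], [22]. We give a direct proof which allows windows.

**Lemma 4** *A dynamic network with an admissible flow has one consisting of step functions.*

**Proof:** Choose $\Theta$ as in Lemma 2. A *cut* is a vector $\theta\in[-\Theta,\Theta]^V$. Let $\kappa(\theta)$ be the value of $-D_0$ at the prices $1_{(-\infty,\theta_v)}$. The function $\kappa$ is nonnegative, continuous and piecewise affine with finitely many pieces. Thus the *tight* cuts, those with $\kappa=0$, form a finite union of compact polyhedra. Their $v$-th coordinates form a finite union $Z_v$ of points and closed intervals, which contains $\pm\Theta$. By (2.1) with zero costs, every admissible flow has $y_v=0$ on $Z_v$.

Let $t_0\in(-\Theta,\Theta)\setminus Z_v$, and put $\delta=\min\{\kappa(\theta):\theta_v=t_0\}>0$. Let $\chi$ be $1_{(-\infty,t_0)}$ at $v$ and zero at the other nodes. For a price system $f$, the level sets $\{\chi+f>h\}$ define cuts $\theta(h)$, and

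$$D_0(\chi+f)=-\int\kappa(\theta(h))\,dh\le-\delta ,$$

because $\theta_v(h)=t_0$ on an interval of length at least $1$. By Lemma 1 ii), some admissible flow has $y_v(t_0)\ge\delta$. Stocks are continuous, so a countable convex combination gives one admissible flow $\nu$ with $y_v>0$ on $(-\Theta,\Theta)\setminus Z_v$ for all $v$. We modify $\nu$ in three stages.

*Forced flow.* Let $e$ run from $v$ to $w$, and let $\theta$ be tight. Within $J_e$, condition (2.1) gives $\nu_e=u_e$ on $(\theta_v,\theta_w-\tau_e)$ and $\nu_e=0$ on $(\theta_w-\tau_e,\theta_v)$. The tight cuts are polyhedral, so each of these two families of intervals has a union with finitely many components. Remove these parts from the windows and include their flows in the consumption rates, which remain step functions.

If $t$ is interior to a remaining window, then every tight cut satisfies

$$\theta_v=t\iff\theta_w=t+\tau_e ,\tag{5.1}$$

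since otherwise one side of $t$ would have been removed. Split the remaining windows at the endpoints of the components of the sets $Z_v$, and regard each open piece as an arc. By (5.1) there are two kinds of arcs. An *inner* arc departs within $Z_v$ and arrives within $Z_w$. An *outer* arc avoids both sets.

*Inner arcs.* Join $(v,t)$ to $(w,t+\tau_e)$ whenever $t$ is in the open window of an inner arc $e$. By (5.1), each connected class lies on a single tight cut, so it has at most $|V|$ points. Within the sets $Z_v$, mark the endpoints of components, the jumps of consumption, and the endpoints of the departure and arrival intervals of inner arcs. Then mark the classes of these points.

Only finitely many points are marked. They divide the sets $Z_v$ into intervals which the inner arcs translate onto one another. Replace the flow of each inner arc by its mean on each such interval. There the stock was zero and consumption is constant, so the stock remains zero.

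*Outer arcs.* Replacing a flow by its mean on an interval of length $\eta$ changes stocks by $O(\eta)$, and only during the corresponding departure and arrival intervals. For a small $\eta>0$, do this on the first and last piece of length $\eta$ of every outer window.

Let $(a,b)$ be a component of $(-\Theta,\Theta)\setminus Z_v$. On $(a,a+\eta)$ consumption is constant, and the only active arcs are those whose departure or arrival interval at $v$ begins at $a$. So the new stock on $[a,a+\eta]$ interpolates linearly between $0$ and $y_v(a+\eta)>0$. The same reasoning applies at $b$. All other changes in $(a,b)$ occur within $\eta$ of finitely many interior points, where the stock was positive. Hence the stock stays positive on $(a,b)$ if $\eta$ is small enough.

The remaining parts of the outer windows affect only the compact intervals $[a+\eta,b-\eta]$, on which the stocks have a positive minimum. Averaging over a sufficiently fine partition of these parts completes the construction. ■

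**Proof of the step flow theorem:** Suppose first that the costs are integers. By Lemma 2 there is an integer valued optimal price system $f$. Being bounded and monotone, each $f_v$ has finitely many intervals of constancy.

We form a dynamic network $N^f$ with one node for each such interval. Split each window at the jumps of $f_v(t)$ and $f_w(t+\tau_e)$. Keep the pieces with $r_e=0$ as arcs, discard those with $r_e<0$, and include the flow $u_e$ on those with $r_e>0$ in the consumption rates. By (2.1), the minimal cost flows of the given network correspond exactly to the admissible flows of $N^f$. Lemma 4 supplies one consisting of step functions. Scaling proves the assertion on commensurable costs.

For the second assertion we prove the following by induction on $k$, for all feasible networks at once. *Given integer cost vectors $\gamma^0,\dots,\gamma^k$, there are $\delta\in(0,1]$ and an admissible step flow which has minimal cost for every vector*

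$$\gamma^0+\delta_1\gamma^1+\delta_1\delta_2\gamma^2+\dots+\delta_1\cdots\delta_k\gamma^k,\qquad 0\le\delta_j\le\delta .\tag{5.2}$$

The case $k=0$ has just been treated. For $k\ge1$, take an integer optimal price system $f$ for $\gamma^0$. Apply the induction hypothesis to $N^f$ with the inherited costs $\gamma^1,\dots,\gamma^k$. It gives $\delta$ and a step flow $\nu$ which is optimal in $N^f$ for all

$$\gamma'=\gamma^1+\delta_2\gamma^2+\dots+\delta_2\cdots\delta_k\gamma^k,\qquad 0\le\delta_j\le\delta .$$

By Lemma 2 there is one number $K'>0$ such that each of these vectors satisfies $\max_e|\gamma'_e|\le K'$ and has an optimal price system $f'$ on $N^f$ with values in $[0,K']$. Restrict each component of $f'$ to its interval of constancy of $f$, so that $f'$ becomes a function on the original network.

Let $\delta_1<1/(2K')$. Then $f+\delta_1f'$ is nonincreasing, because $f$ drops by at least $1$ at each of its jumps. For these prices and the costs $\gamma^0+\delta_1\gamma'$, the profit differs from $r_e$ by less than $1$, so it keeps its sign wherever $r_e\ne0$. Where $r_e=0$, it is $\delta_1$ times the profit in $N^f$. The stocks of $\nu$ vanish at the jumps of $f$ and, between them, on the support of $df'$. Thus $\nu$ satisfies (2.1) and is optimal. Decreasing $\delta$ completes the induction.

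Now take $k=|E|$, and let $\gamma^1,\dots,\gamma^k$ be the unit vectors. The vectors (5.2) with $0<\delta_j<\delta$ form an open set with $\gamma^0$ in its closure. By scaling, every rational cost vector lies in the closure of an open set of costs which have a step optimum. The union of these open sets is dense. ■
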